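# A Complexity Dichotomy for Selecting One Cut in Stochastic Programs with Piecewise Polynomial Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Successive discretization procedures raise a lower bound on a two-stage stochastic linear program by cutting one cell of a partition in two. We determine when a nearly best cut can be found efficiently. We assume complete recourse and independent right-hand sides. The element being cut has a fixed density $f$ on a bounded interval, bounded away from zero and piecewise polynomial with rational data.

If $f^{-2/3}$ is convex, a cut achieving $1-\varepsilon$ of the largest possible increase, with the first stage reoptimized, can be found in time $\varepsilon^{-1/2}$ times a polynomial in the input length and $\log(1/\varepsilon)$. For every other such $f$, it is NP-hard to decide whether any cut increases the bound at all, even with one random variable, three cells and three recourse constraints. In both cases it is NP-hard to compare the largest increase exactly with a given number.

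## Introduction

We consider two-stage stochastic linear programs with independent continuous right-hand sides. Partitioning the support into boxes, and replacing each box by its conditional mean, gives a linear program whose value is a lower bound. Hiller [7] asked which single cut of a box raises this bound the most.

He judged that question too difficult to treat directly, because the first-stage decision changes with the cut, and he studied a surrogate in which that decision is frozen. His first algorithm enumerates the breakpoints of a parametric linear program, of which there can be exponentially many [11]. His second cuts at the conditional mean.

Other refinement rules also work at the current first-stage decision. This is true of the rules of Birge and Wets [1] and Frauendorfer and Kall [4], and of adaptive partition methods [3], [14], [16]. For a given convex cost, Lyu, Suen and Zhang [9] derive optimality conditions for the cuts, and Nistor and Popescu [12] study the best single cut under quadratic cost. We know of no earlier approximation scheme or hardness result for Hiller's original question.

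We show that the answer depends on whether $f^{-2/3}$ is convex, where $f$ is the density of the element being cut. Densities with this property are called $(-2/3)$-concave (see Borell [2]), and they include all log-concave densities. For them, a list of quantiles that does not depend on the linear program contains a nearly best cut within its range.

For the complexity statements, we fix a piecewise polynomial $f$ with rational data, bounded away from zero on a bounded interval. If $f^{-2/3}$ is convex, there is a fully polynomial approximation scheme. Otherwise, unless P = NP, no polynomial algorithm can guarantee any positive fraction of the best increase. The hard densities include every nonconstant histogram, such as those in the numerical example of [7]. They also include the density proportional to $1+c\lambda^2$ on $[-1,1]$, however small the rational $c>0$ is. The frozen surrogate, in contrast, has an approximation scheme on both sides of the dividing line.

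Two earlier ideas enter the proofs. Hansen and Tomiyama [6, Theorem 2.3] showed that a $C^4$ function with positive second derivative is matrix convex of order two exactly when that derivative is $h^{-3}$ with $h$ concave. Our condition is theirs, applied to the integral of the quantile function, and we use their device of comparing $h$ with an affine function. Our reductions follow Pardalos and Vavasis [13] and Matsui [10] in encoding a combinatorial problem by one quadratic inequality over a polytope.

Section 1 defines the problem, and section 2 relates its geometry to the density. Section 3 gives the algorithms, and section 4 proves the lower bounds. Section 5 contains a small example.

## Section 1: The Problem

In the notation of [7], the problem is

$$\min_{x\in X}\ c_xx+E\,Q(\xi-A_yx),\qquad X=\{x\ge0: A_xx=b\},\tag{1.1}$$

where

$$Q(t)=\min\{c_yy:By=t,\ y\ge0\}=\max_{\gamma\in\Gamma}\gamma t,\qquad \Gamma=\{\gamma:\gamma B\le c_y\}.$$

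**Assumption 1:** $\Gamma$ is nonempty and bounded, so that recourse is complete, and (1.1) has a finite value.

**Assumption 2:** The elements of $\xi$ are independent. Each is either constant or has a density on a bounded interval that is bounded away from zero and continuous apart from finitely many jumps.

Given a partition of the support into boxes $C$ with conditional means $\xi_C$, the current bound is

$$z_0=\min_{x\in X}\ c_xx+\sum_C P(C)\,Q(\xi_C-A_yx).\tag{1.2}$$

Let $x^*$ be a minimizer. Each cell and each random element can be examined in turn, so we fix a cell $C$ and an element $r$ with density $f$. Let $I$ be the $r$th side of $C$, and let $F$ and $\mu$ be the distribution function and mean of $\xi^r$ conditional on $I$.

We index a cut $\lambda\in I$ by $p=F(\lambda)$. By independence, the cut changes only the $r$th coordinate of the mean. Its two new values are $\mu-u(p)$ and $\mu+v(p)$, where

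$$p\,u(p)=(1-p)\,v(p).\tag{1.3}$$

The function $u$ decreases and $v$ increases. Both extend continuously to $[0,1]$, with $u(1)=v(0)=0$.

**Definition 1.1:** The **gain** $g(p)$ is the increase in the value of (1.2) caused by the cut. The **partition selection problem** is to maximize $g$, and we write $g^*$ for the maximum.

The gain is $z(r,\lambda)$ in [7, (2.1)]. Up to an additive constant, the surrogate [7, (2.14)] is the gain with $X$ replaced by $\{x^*\}$.

**Definition 1.2:** A density satisfying Assumption 2 is **rational** if it is piecewise polynomial with rational coefficients, breakpoints and endpoints.

In statements about running time, $f$ is a fixed rational density. The input consists of the rational data of (1.2) and the rational endpoints of $I$, and "poly" denotes a polynomial in its length. A rational cut has rational $p$, $u$ and $v$, so its gain is found by solving one rational linear program.

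## Section 2: Geometry of the Partition Selection Problem

We first separate the role of the linear program from that of the density. Let $V(x,t)$ be the objective of (1.2) when $t$ is added to the $r$th coordinate of $\xi_C$. It is jointly convex, and Lipschitz in $t$ uniformly in $x$. Hence $\min_xV(x,t)$ is finite and convex. Let $\rho$ be a subgradient of this function at $0$, and put

$$D(x,t)=V(x,t)-z_0-\rho t.$$

Then $D\ge0$ and $D(x^*,0)=0$. For $w=(u,v)\in\mathbb R^2$ and $p\in[0,1]$, define

$$G(w;p)=\min_{x\in X}\ pD(x,-u)+(1-p)D(x,v).\tag{2.1}$$

We write $w(p)=(u(p),v(p))$, and we measure the distance between cuts by

$$\Delta(p,q)=\Big|\log\frac p{1-p}-\log\frac q{1-q}\Big|.$$

**Lemma 2.1:** We have $g(p)=G(w(p);p)$. The function $G$ is nonnegative, convex in $w$ and concave in $p$, and $G(0;p)=0$. For $p,q\in(0,1)$,

$$G(w;p)\le\max\Big\{\frac pq,\frac{1-p}{1-q}\Big\}G(w;q)\le e^{\Delta(p,q)}G(w;q).\tag{2.2}$$

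**Proof:** At $w=w(p)$, the terms containing $\rho$ cancel by (1.3). Partial minimization preserves convexity, and a minimum of affine functions of $p$ is concave. Taking $x=x^*$ gives $G(0;p)=0$. The inequalities (2.2) hold for every nonnegative concave function on $[0,1]$. ☒

The density enters only through the curve $w(p)$. Let $k=1/(u+v)$ be the reciprocal of the distance between the two new means. By (1.3),

$$w(p)=\frac{(1-p,\ p)}{k(p)}.\tag{2.3}$$

To study $k$, let $f_I$ be the conditional density on $I$, and put

$$h(p)=f_I(F^{-1}(p))^{1/3},\qquad H(p)=p\,u(p)=\int_0^p(\mu-F^{-1}(y))\,dy.$$

Then $k=p(1-p)/H$, and $H''=-h^{-3}$ away from jumps.

For continuous $f$, the function $h$ is concave if and only if $f^{-2/3}$ is convex on $I$. Indeed, either property makes both functions locally Lipschitz in the interior, and then $h'(F(\lambda))=-\frac12(f_I^{-2/3})'(\lambda)$ almost everywhere.

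We also use an elementary identity, valid for an affine function $\ell$ that is positive between $s$ and $t$:

$$\int_s^t\frac{t-y}{\ell(y)^3}\,dy=\frac{(t-s)^2}{2\,\ell(s)^2\ell(t)}.\tag{2.4}$$

**Theorem 2.1:** If $f^{-2/3}$ is convex, then $k$ is concave for every interval $I$.

**Proof:** Such an $f$ has no jumps. Fix $p\in(0,1)$ and put

$$R_0=H-pH'=\int_0^p\frac{y\,dy}{h(y)^3},\qquad R_1=H+(1-p)H'=\int_p^1\frac{(1-y)\,dy}{h(y)^3}.$$

Differentiating $k$ twice and using $H=(1-p)R_0+pR_1$ gives

$$H^3k''=\frac{p(1-p)H}{h^3}-2R_0R_1=\frac{2R_0R_1}{h^3}\Big[(1-p)\frac{p^2}{2R_0}+p\,\frac{(1-p)^2}{2R_1}-h^3\Big].$$

Since $h$ is concave, there is an affine $\ell\ge h$ with $\ell(p)=h(p)$. By (2.4),

$$\frac{p^2}{2R_0}\le h(p)^2\ell(0),\qquad\frac{(1-p)^2}{2R_1}\le h(p)^2\ell(1).$$

As $(1-p)\ell(0)+p\ell(1)=h(p)$, the bracket is at most zero. ☒

The lower bound requires a strong form of the converse.

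**Definition 2.1:** A point $p_0\in(0,1)$ is **exposed** for a continuous function $\varphi$ on $[0,1]$ if $\varphi$ is $C^2$ near $p_0$, $\varphi''(p_0)>0$, and $\varphi$ lies strictly above its tangent at $p_0$ everywhere else on $[0,1]$.

**Theorem 2.2:** If $f^{-2/3}$ is not convex, there is an interval $I$ in the interior of the support for which $k$ has an exposed point. The endpoints of $I$ and the corresponding cut can be taken rational and outside any given finite set.

**Proof:** Let $F$ and $h$ refer to the whole support. For a point $p_0$ at which $h$ is continuous, put

$$\Phi(p)=\int_{p_0}^p\frac{p-y}{h(y)^3}\,dy,\qquad j(p)=\frac{(p-p_0)^2}{\Phi(p)},\qquad j(p_0)=2h(p_0)^3.$$

The function $j$ is positive and continuous, and it is $C^1$ away from $p_0$. We first find $0<p_-<p_0<p_+<1$ such that $j(p_0)$ is strictly below the chord of $j$ over $[p_-,p_+]$.

*Case 1: $f$ is continuous.* Then $h$ is not concave, so somewhere it falls below its chord over an interval $[s,t]$. For small $c>0$, the function $h-\text{chord}+c(p-s)(t-p)$ has an interior minimizer $p_0$. Thus a strictly convex quadratic touches $h$ from below at $p_0$. Its tangent $\ell$ satisfies $\ell(p_0)=h(p_0)$, and $0<\ell<h$ at all other nearby points. At those points (2.4) gives $j(p)>2\ell(p_0)^2\ell(p)$. The right side is affine and equals $j$ at $p_0$, so any nearby $p_-$ and $p_+$ will do.

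*Case 2: $h$ jumps at $p_1$.* By symmetry, suppose it jumps up from $h_1$ to $h_2$. Take $p_-=p_1-2\tau$, $p_0=p_1-\tau$ and $p_+=p_1+\tau$. As $\tau\downarrow0$, both $j(p_-)$ and $j(p_0)$ tend to $2h_1^3$, while

$$j(p_+)\to\frac{8}{3h_1^{-3}+h_2^{-3}}>2h_1^3.$$

Any small $\tau$ will therefore do.

Now lower the chord by a small constant. This gives an affine function $N$, positive on $[p_-,p_+]$, with $N>j$ at $p_0$ and $N<j$ at $p_\pm$. By Sard's theorem, we may choose the constant so that the zeros of $N-j$ are simple. Let $s<p_0<t$ be the nearest zeros. The function

$$T(p)=\Phi(p)-\frac{(p-p_0)^2}{N(p)}=(p-p_0)^2\Big(\frac1{j(p)}-\frac1{N(p)}\Big)$$

has simple zeros at $s$ and $t$, and a double zero at $p_0$ with $T''(p_0)>0$. It is positive elsewhere on $[s,t]$.

Let $\hat H$ be the chord of $\Phi$ over $[s,t]$ minus $\Phi$. It is positive on $(s,t)$ and has simple zeros at both ends. The product $N(\hat H+T)$ is a polynomial of degree at most two, zero at $s$ and $t$ and positive between them. Hence $\hat H+T=(p-s)(t-p)/L$, where $L$ is a positive multiple of $N$. It follows that

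$$\frac{(p-s)(t-p)}{\hat H(p)}=L(p)+L(p)\frac{T(p)}{\hat H(p)}.$$

The last term has a double zero with positive second derivative at $p_0$. It is positive on the rest of $[s,t]$, including the endpoints. Up to a positive factor and an affine change of variable, the left side is the function $k$ of $I=[F^{-1}(s),F^{-1}(t)]$. So $k$ has an exposed point.

Small changes of $I$ change $k$ by little, uniformly on $[0,1]$ and in $C^2$ near this point. Exposedness therefore survives small changes of the endpoints and of the cut. ☒

## Section 3: Solving the Partition Selection Problem Approximately

When $k$ is concave, no cut can be much better than both of its neighbors.

**Theorem 3.1:** If $f^{-2/3}$ is convex and $0<s\le p\le t<1$, then

$$g(p)\le e^{\Delta(s,t)}\max\{g(s),g(t)\}.\tag{3.1}$$

**Proof:** Write $p=(1-\theta)s+\theta t$. By (2.3),

$$w(p)=\frac{(1-\theta)k(s)}{k(p)}\,w(s)+\frac{\theta k(t)}{k(p)}\,w(t).$$

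By Theorem 2.1, the coefficients sum to at most one. Thus $w(p)$ lies in the triangle with vertices $0$, $w(s)$ and $w(t)$. Lemma 2.1 gives $g(p)\le\max\{G(w(s);p),G(w(t);p)\}$, and (2.2) completes the proof. ☒

Cuts spaced $\varepsilon$ apart in $\Delta$ therefore achieve $1-\varepsilon$ of the best gain in their range, whatever the linear program is. We next bound the range that is needed.

**Lemma 3.1:** Let $f$ be rational. Suppose that $f^{-2/3}$ is convex or that $X$ is a single point. Then one can compute $\nu,\eta\ge2^{-\mathrm{poly}}$ such that either $g^*=0$, or $g^*\ge\nu$ and every maximizer lies in $[\eta,1-\eta]$.

**Proof:** Suppose $g(p)>0$, so that $G(w(p);\frac12)>0$. Then $G(\cdot\,;\frac12)$ is positive at $w(0)$ or at $w(1)$. In the first case, this is because $w(p)$ lies in the triangle $0,w(0),w(1)$. In the second, it is because $D(x^*,-u)$ and $D(x^*,v)$ are nondecreasing in $u,v\ge0$.

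Take $\rho$ from a basic dual solution of (1.2). The positive value just found is then the value of a rational linear program of polynomial length, so it is at least $2^{-\mathrm{poly}}$.

The functions $D(x,\cdot)$ have a common Lipschitz constant $\Lambda\le2^{\mathrm{poly}}$, and $u$ and $v$ have Lipschitz constant at most $1/\inf f$. So $G(w(q);\frac12)$ retains half of the positive value at some $q$ with $\min\{q,1-q\}\ge2^{-\mathrm{poly}}$. By (2.2), $g(q)\ge2^{-\mathrm{poly}}$, which gives $\nu$.

Finally, taking $x=x^*$ in (2.1) gives $g(p)\le2\Lambda|I|\,p(1-p)$, which gives $\eta$. ☒

This already yields a fully polynomial scheme when $f^{-2/3}$ is convex. We can reduce the dependence on $\varepsilon$ to $\varepsilon^{-1/2}$, the rate known for sandwich approximation of convex functions [15] and for quadratic programs with one negative eigenvalue [17]. Although $g$ is neither convex nor concave, $kg$ is the diagonal of the saddle function

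$$S(t,p)=k(t)\,G(w(t);p).$$

This function is concave in $p$. To see that it is convex in $t$, note that the perspective $\kappa G(y/\kappa;p)$ is jointly convex in $(y,\kappa)$, and nonincreasing in $\kappa$ because $G(0;p)=0$. We are substituting the affine function $y=(1-t,t)$ and the concave function $\kappa=k(t)$.

Solving the linear program for the cut $p$ yields an optimal $x$ in (2.1). Its dual solution yields a subgradient $\pi$ of $G(\cdot\,;p)$ at $w(p)$. Put

$$S_1(p)=k'(p)g(p)+k(p)\,\pi\cdot w'(p),\qquad S_2(p)=k(p)\,[D(x,-u(p))-D(x,v(p))],$$

and $M=S_1-S_2$. By (2.1), $S_2(p)$ is a supergradient of $S(p,\cdot)$ at $p$. The number $S_1(p)$ is a subgradient of $S(\cdot,p)$ at $p$, since it is the derivative of the minorant $k(t)[g(p)+\pi\cdot(w(t)-w(p))]$, which is tight at $t=p$.

**Lemma 3.2:** Let $f^{-2/3}$ be convex, let $0<s<t<1$, and let $p=(1-\theta)s+\theta t$ with $0\le\theta\le1$. For $i=1,2$, put

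$$q_i(p)=(1-\theta)S(s,s)+\theta S(t,t)+\theta(1-\theta)(t-s)\,[S_i(s)-S_i(t)].$$

Then $q_1\le kg\le q_2$. Consequently $M$ is nondecreasing, and $q_2-q_1\le\frac14(t-s)[M(t)-M(s)]$.

**Proof:** Concavity gives $S(p,p)\ge(1-\theta)S(p,s)+\theta S(p,t)$. Bounding these two terms by the subgradients $S_1(s)$ and $S_1(t)$ gives $q_1$. Convexity gives $S(p,p)\le(1-\theta)S(s,p)+\theta S(t,p)$, and the supergradients then give $q_2$. Finally, $q_2-q_1=\theta(1-\theta)(t-s)[M(t)-M(s)]$. ☒

**ALGORITHM** (given $\varepsilon,\eta\in(0,\frac14)$)

**Step 0:** Cover $[\eta,1-\eta]$ by $O(\log(1/\eta))$ consecutive intervals $J$ of $\Delta$-length at most 1. Solve the linear programs at their endpoints, and let $g_0$ be the largest gain. If $g_0=0$, return any cut.

**Step 1:** For each $J$, put $k_J=\min_Jk$. While some piece $[s,t]$ of $J$ has $(t-s)[M(t)-M(s)]>\varepsilon k_Jg_0$, split it at a point of its middle third and solve the linear program there.

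**Step 2:** On each final piece put $\hat g=q_1/k$. Return a cut that maximizes $\hat g$ to within $\varepsilon g_0/2$.

**Theorem 3.2:** Suppose that $f^{-2/3}$ is convex and that $g$ has a maximizer in $[\eta,1-\eta]$. The algorithm solves $O(\varepsilon^{-1/2}\log(1/\eta))$ linear programs and returns a cut with gain at least $(1-\varepsilon)g^*$. For rational $f$, with $\eta$ from Lemma 3.1, its running time is $\varepsilon^{-1/2}$ times a polynomial in the input length and $\log(1/\varepsilon)$.

**Proof:** Theorem 3.1 gives $g_0\le g^*\le eg_0$. At termination, Lemma 3.2 gives $\hat g\le g\le\hat g+\varepsilon g_0/4$. This proves the guarantee.

To count the splits, fix $p$ and put $a=\min\{p,1-p\}$. Since $S(p,\cdot)$ is nonnegative and concave, $|S_2(p)|\le k(p)g^*/a$. For $t=p\pm a/2$, applying (2.2) to both $G$ and $k$ gives $S(t,p)\le3k(p)g^*$. Hence $|S_1(p)|\le6k(p)g^*/a$. For $p\in J$ we also have $|J|\le ea$ and $k(p)\le ek_J$. Therefore

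$$|J|\,|M(p)|\le7e^3k_Jg_0.\tag{3.2}$$

Consider the pieces of $J$ that are split and have length in $(2^{-i-1}|J|,2^{-i}|J|]$. No three are nested, since $(2/3)^2<1/2$. They thus form at most two families with disjoint interiors, and there are $O(2^i)$ of them. Across each, $M$ increases by more than $2^i\varepsilon k_Jg_0/|J|$, so by (3.2) there are also $O(2^{-i}/\varepsilon)$ of them. Summing the smaller bound over $i$ gives $O(\varepsilon^{-1/2})$ splits in $J$.

By (3.2), all pieces have length $\Omega(\varepsilon|J|)$. For rational $f$ we may therefore use rational cuts whose bit length is polynomial in the input length and $\log(1/\varepsilon)$. On each piece, $\hat g$ is a piecewise rational function of $\lambda$ of bounded degree, so Step 2 takes polynomial time per piece. ☒

With a frozen first stage, no convexity condition is needed.

**Theorem 3.3:** For every rational $f$, the partition selection problem with $X=\{x^*\}$ has a fully polynomial approximation scheme.

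**Proof:** Take $\nu$ and $\eta$ from Lemma 3.1. We have $g+\nu=pD_1+(1-p)D_2$, where $D_1=D(x^*,-u(p))+\nu$ and $D_2=D(x^*,v(p))+\nu$. Each $\log D_i$ is monotone, with polynomial total variation and Lipschitz constant $2^{\mathrm{poly}}$.

Cover $[\eta,1-\eta]$ by $\mathrm{poly}/\varepsilon$ intervals of $\Delta$-length at most $\varepsilon$. Split them in their middle thirds until each $\log D_i$ varies by at most $\varepsilon$ on every piece. There are polynomially many levels of splitting, with $\mathrm{poly}/\varepsilon$ splits per level. On a final piece, $g+\nu$ varies by a factor of at most $e^{2\varepsilon}$. If $g^*>0$, the best endpoint therefore has gain at least $g^*-2\varepsilon(g^*+\nu)\ge(1-4\varepsilon)g^*$. ☒

## Section 4: Lower Bounds for the Partition Selection Problem

Our reductions use a cube of Klee–Minty type whose vertices project onto a parabola. Such cubes are known to have planar projections with exponentially many vertices [5].

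Take a formula in conjunctive normal form with $n$ variables and $d\ge2$ literals in each clause, repetitions allowed. Associate nonnegative variables $\zeta_i^+$ and $\zeta_i^-$ with the two literals of variable $i$. Put $\sigma_0=0$ and $\sigma_i=\zeta_i^+-\zeta_i^-$. Define the polytope $K$ by

$$\zeta_i^++\zeta_i^-=2^{i-1}+\sigma_{i-1}\qquad(i=1,\dots,n),\tag{4.1}$$

together with the requirement that the $d$ literal variables of each clause sum to at least 1. On $K$, define the affine functions

$$\sigma=\sigma_n,\qquad\omega=\sum_{i=1}^n\big(4^{i-1}+2^i\sigma_{i-1}\big).$$

**Lemma 4.1:** $K$ is nonempty, and on it $|\sigma|<2^n$ and $\sigma^2\le\omega<4^n$. The points with $\omega=\sigma^2$ correspond to the satisfying assignments, and they have distinct values of $\sigma$. If the formula is unsatisfiable, then $\omega-\sigma^2\ge4/d^2$ on $K$.

**Proof:** The point $\zeta_i^\pm=2^{i-2}$ lies in $K$. Induction gives $|\sigma_i|\le2^i-1$. Hence $\omega<4^n$, and the right side of (4.1) is at least 1. Summing the identities $\sigma_i^2=(2^{i-1}+\sigma_{i-1})^2-4\zeta_i^+\zeta_i^-$ gives

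$$\omega-\sigma^2=4\sum_i\zeta_i^+\zeta_i^-.$$

This vanishes exactly when one variable of each pair is zero. The other is then at least 1, so the clause constraints say that the corresponding assignment is satisfying. For such a point, the sign of $\sigma_i$ gives the $i$th truth value and $|\sigma_i|$ gives $\sigma_{i-1}$. Thus $\sigma$ determines the assignment.

At any point of $K$, every clause has a literal whose variable is at least $1/d$. If the formula is unsatisfiable, two of these literals are opposite, and so $\zeta_i^+\zeta_i^-\ge1/d^2$ for some $i$. ☒

We now place a small copy of this parabola at an exposed point.

**Lemma 4.2:** Fix a function $\varphi$ with an exposed point $p_0$ and tangent $L$ there. Suppose that $\varphi$ is $C^3$ near $p_0$, and that $p_0$, $\varphi(p_0)$, $\varphi'(p_0)$ and $\varphi''(p_0)$ are rational. From a formula with $d=3$, one can construct in polynomial time affine functions $L_\zeta$, $\zeta\in K$, such that:

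a) the coefficients of $L_\zeta$ are affine in $\zeta$ and within any fixed tolerance of those of $L$;

b) the formula is satisfiable if and only if $L_\zeta(p)>\varphi(p)$ for some $\zeta\in K$ and $p\in(0,1)$.

**Proof:** Put $s=p-p_0$ and $\kappa=\varphi''(p_0)/2$. On $[0,1]$ we have $\varphi-L=\kappa s^2+O(|s|^3)$, and $\varphi-L\ge cs^2$ for some $c>0$. All constants depend only on $\varphi$ and $p_0$. Let $\delta=\delta_08^{-n}$, where $\delta_0$ is a sufficiently small rational constant, and define

$$L_\zeta=L+\kappa\big[2\delta\sigma s-\delta^2(\omega-\tfrac29)\big].$$

Part a) follows from the bounds in Lemma 4.1. Moreover,

$$L_\zeta-\varphi=\kappa\delta^2\big[\tfrac29-(\omega-\sigma^2)\big]-\kappa(s-\delta\sigma)^2+O(|s|^3).\tag{4.2}$$

If the formula is satisfiable, take $\omega=\sigma^2$ and $s=\delta\sigma$. Then (4.2) is at least $\frac29\kappa\delta^2-O(\delta_0\delta^2)>0$.

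If it is unsatisfiable, then $\omega\ge\omega-\sigma^2\ge\frac49$. Hence $L_\zeta-\varphi\le2\kappa\delta2^n|s|-cs^2$, which is nonpositive for $|s|\ge2\kappa\delta2^n/c$. For smaller $|s|$, (4.2) is at most $-\frac29\kappa\delta^2+O(\delta_0\delta^2)<0$. ☒

The next theorem completes the dichotomy.

**Theorem 4.1:** Let $f$ be a rational density for which $f^{-2/3}$ is not convex. There is a fixed partition of its support into three intervals for which it is NP-hard to decide whether any cut has positive gain. This holds with one random element, a fixed $3\times6$ recourse matrix and fixed recourse costs. Unless P = NP, no polynomial algorithm finds a cut of positive gain whenever one exists.

**Proof:** Take $I$ and an exposed point $p_0$ of $k$ from Theorem 2.2, with the cut avoiding the breakpoints of $f$. The three cells are $I$ and the intervals to its left and right. Let the outer cells have probabilities $P_-$ and $P_+$.

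Apply Lemma 4.2 to $\varphi=k$. By (2.3), the tangent $L$ satisfies $L(0)=k^2v'$ and $L(1)=-k^2u'$, evaluated at $p_0$. Both are positive, so we may assume $L_\zeta(0)>0$ and $L_\zeta(1)>0$ on $K$.

The first stage chooses $\chi=(\chi_1,\chi_2)$ at cost $P_-\chi_1+P_+\chi_2$, subject to

$$0\le\chi_1\le u(0),\qquad0\le\chi_2\le v(1),\qquad\max_{\zeta\in K}\,\big[L_\zeta(0)\chi_1+L_\zeta(1)\chi_2\big]\le1.\tag{4.3}$$

The maximum is a linear program over $K$ whose objective depends linearly on $\chi$. It is at most 1 exactly when its dual has a feasible solution of value at most 1. Including the dual variables in the first stage turns (4.3) into a linear system of polynomial length. We also include a first-stage variable $x_0$ fixed at $\mu$.

The recourse problem minimizes $y_4+y_6$ over $y\ge0$, subject to

$$x_0+y_1-y_2=\xi,\qquad-\chi_2+y_1+y_3-y_4=0,\qquad-\chi_1+y_2+y_5-y_6=0.$$

Recourse is complete, and its cost is the distance from $\xi$ to $[\mu-\chi_1,\mu+\chi_2]$.

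By (4.3), this interval lies in $I$. The recourse cost is therefore affine in $\xi$ on each outer cell, and cutting those cells gains nothing. Their contribution to (1.2), added to the first-stage cost, does not depend on $\chi$. For a cut of $I$, it follows that

$$g(p)=P(I)\,\min_\chi\ \big[p\,(u(p)-\chi_1)^++(1-p)(v(p)-\chi_2)^+\big].$$

The set (4.3) is compact and is closed under decreasing a coordinate toward zero. So $g(p)=0$ exactly when $w(p)$ satisfies (4.3). It always satisfies the first two constraints, and by (2.3),

$$L_\zeta(0)u(p)+L_\zeta(1)v(p)=L_\zeta(p)/k(p).$$

Hence $g(p)>0$ exactly when $L_\zeta(p)>k(p)$ for some $\zeta$. By Lemma 4.2, such a cut exists exactly when the formula is satisfiable, and by continuity it can then be taken rational. The last assertion follows because the gain of a proposed cut can be computed in polynomial time. ☒

The same construction can be made with the single line $(1+\tau)L$ in place of the family $L_\zeta$, and then $f$ need not be rational. The cuts of positive gain form a nonempty set that shrinks to $p_0$ as $\tau\downarrow0$. Thus, among all densities satisfying Assumption 2, inequality (3.1) holds for every problem and cell if and only if $f^{-2/3}$ is convex.

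It remains to see how far Theorems 3.2 and 3.3 can be improved. We use problems without a first stage, for which the gain and its surrogate agree. For any nonempty bounded $\Gamma=\{\gamma:\gamma B\le c_y\}$, the function $\max_{\gamma\in\Gamma}(\gamma_1\xi+\gamma_2)$ is a complete recourse cost with right-hand side $(\xi,1,0,\dots,0)$. We write it as $Q(\xi)$.

**Theorem 4.2:** For every rational $f$, it is NP-hard to decide whether $g^*>1$, even for the first cut of a problem with one random element and no first stage.

**Proof:** Let $I$ be the whole support. Apply Lemma 4.2 to the strictly convex function $-H$, at a rational cut below $\mu$ that is not a breakpoint. The tangent of $H$ there has positive intercept and slope. We may therefore write $-L_\zeta(p)=\alpha_\zeta+\beta_\zeta p$ with $\alpha_\zeta,\beta_\zeta>0$. Define

$$Q(\xi)=\max\Big\{0,\ \max_{\zeta\in K}\frac{\mu-\xi-\beta_\zeta}{\alpha_\zeta}\Big\}.$$

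This is the maximum of $\theta(\mu-\xi-\beta_\zeta)$ subject to $\zeta\in K$, $\theta\ge0$ and $\theta\alpha_\zeta\le1$. In the variables $(\theta,\theta\zeta)$ it is a linear program over a bounded polytope, so $Q$ is a recourse cost of polynomial length.

Since $Q=0$ for $\xi\ge\mu$,

$$g(p)=pQ(\mu-u(p))=\max\Big\{0,\ \max_\zeta\frac{H(p)-\beta_\zeta p}{\alpha_\zeta}\Big\}.$$

This exceeds 1 exactly when $L_\zeta(p)>-H(p)$ for some $\zeta$. Lemma 4.2 completes the proof. ☒

The strong exponential time hypothesis [8] states that there is no $\delta>0$ for which $d$-SAT can be solved in time $2^{(1-\delta)n}\mathrm{poly}$ for every $d$.

**Theorem 4.3:** Let $f$ be uniform on $[0,1]$. Under this hypothesis, there is no $\delta>0$ for which a cut of gain at least $(1-\varepsilon)g^*$ can always be found in time $\varepsilon^{-1/2+\delta}\mathrm{poly}$.

**Proof:** On $K$, define the affine functions $\alpha=5+2^{-n}\sigma$ and $\beta=25+10\cdot2^{-n}\sigma+4^{-n}\omega$. Then $\alpha>4$, $\beta<36$, and $\beta=\alpha^2+4^{-n}(\omega-\sigma^2)$. Let

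$$Q(\xi)=\max\{0,\ \max_K2(\alpha-\beta\xi)\}.$$

This is a recourse cost by the substitution above, now with $0\le\theta\le1$. It vanishes for $\xi\ge\frac14$. The gain of the first cut is therefore

$$g(p)=pQ(p/2)=\max\{0,\ \max_K(2\alpha p-\beta p^2)\},\qquad g^*=\max_K\alpha^2/\beta.\tag{4.4}$$

By Lemma 4.1, $g^*=1$ if the formula is satisfiable, and $g^*\le1-1/(9d^24^n)$ otherwise.

Run the supposed algorithm with $\varepsilon=1/(20d^24^n)$. Since $g$ has an absolute Lipschitz constant, the returned cut can be rounded to $O(n)$ bits with loss at most $\varepsilon$. Its gain then decides satisfiability. The total time is $2^{(1-2\delta)n}\mathrm{poly}$ for each fixed $d$. ☒

For a formula with no clauses, (4.4) has $2^n$ global maximizers $p=1/\alpha$. Each is a critical point, since $g$ lies between a tangent parabola and the constant 1. So Theorem 3.4 of [7], which allows at most one critical point and underlies Algorithm 1 there, does not hold for general recourse. The derivative in its proof omits the contribution of the rows other than $r$.

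## Section 5: A Numerical Example

The mechanism of Theorem 4.1 is visible with two first-stage variables. Demand has density $\frac14$ on $[0,2]$ and $\frac12$ on $(2,3]$, so $\mu=\frac74$. A plant schedules output $\mu$ and reserves the ability to lower it by $\chi_1$ or raise it by $\chi_2$. Reservations are free but use setup time, which is limited by

$$14\chi_1+18\chi_2\le24.99.$$

Each unit of demand outside $[\mu-\chi_1,\mu+\chi_2]$ costs 1. The expected value problem has value 0, and a cut has positive gain exactly when $14u+18v>24.99$. For $\lambda\le2$,

$$14u+18v=25-\frac{2(\lambda-1)^2}{4-\lambda}.$$

For $\lambda\ge2$, this quantity equals $15+4p+7/(2p)$, which is at most 24. The useful cuts are therefore exactly those with $0.875<\lambda<1.12$.

| Cut $\lambda$ | $u$ | $v$ | $14u+18v$ | Gain |
|---|---|---|---|---|
| 0.50 | 1.500 | 0.214 | 24.857 | 0 |
| 1.00 | 1.250 | 0.417 | 25.000 | 1/5600 |
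| 1.75 | 0.875 | 0.681 | 24.500 | 0 |
| 2.50 | 0.333 | 1.000 | 22.667 | 0 |

Table 5.1: Gains of Four Cuts

The cut at the mean gains nothing. Freezing the optimal decision $\chi=0$ gives the surrogate $2H(p)$, which also selects the mean. As the setup time increases to 25, the interval of useful cuts shrinks to the point 1. By Theorem 3.1, when $f^{-2/3}$ is convex, a useful cut can never lie between two useless ones.

## Conclusion

For rational densities, and assuming P ≠ NP, the best cut can be approximated in polynomial time in every cell exactly when $f^{-2/3}$ is convex. In that case there is no need to freeze the first stage. In the remaining cases the frozen problem is still approximable, but even detecting a useful cut in the original problem is NP-hard.

These results concern the relative accuracy of a single cut. The gains in Theorem 4.1 are exponentially small compared with the recourse costs, so that theorem does not exclude good additive approximations. We also make no claim that repeatedly choosing the best cut produces a smallest discretization.

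## References

[1] Birge, J.R., and Wets, R.J.B., "Designing Approximation Schemes for Stochastic Optimization Problems, in Particular for Stochastic Programs with Recourse," Mathematical Programming Study 27 (1986) 54–102.

[2] Borell, C., "Convex Set Functions in d-Space," Periodica Mathematica Hungarica 6 (1975) 111–136.

[3] Forcier, M., and Leclère, V., "Generalized Adaptive Partition-Based Method for Two-Stage Stochastic Linear Programs: Geometric Oracle and Analysis," Operations Research Letters 50 (2022) 452–457.

[4] Frauendorfer, K., and Kall, P., "A Solution Method for SLP Recourse Problems with Arbitrary Multivariate Distributions: The Independent Case," Problems of Control and Information Theory 17 (1988) 177–205.

[5] Gärtner, B., Helbling, C., Ota, Y., and Takahashi, T., "Large Shadows from Sparse Inequalities," arXiv:1308.2495 (2013).

[6] Hansen, F., and Tomiyama, J., "Differential Analysis of Matrix Convex Functions," Linear Algebra and its Applications 420 (2007) 102–116.

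[7] Hiller, R., "Successive Discretization Procedures for Stochastic Programming with Recourse," MIT Operations Research Center Working Paper OR 146-85 (1985).

[8] Impagliazzo, R., and Paturi, R., "On the Complexity of k-SAT," Journal of Computer and System Sciences 62 (2001) 367–375.

[9] Lyu, Q., Suen, W., and Zhang, Y., "Coarse Information Design," arXiv:2305.18020 (2023).

[10] Matsui, T., "NP-Hardness of Linear Multiplicative Programming and Related Problems," Journal of Global Optimization 9 (1996) 113–119.

[11] Murty, K.G., "Computational Complexity of Parametric Linear Programming," Mathematical Programming 19 (1980) 213–219.

[12] Nistor, M.-A., and Popescu, I., "One-Cut Risk Profiles under Quadratic Loss: Discrete Convexity, Continuous Limits, and Higher Dimensions," arXiv:2609.05357 (2026).

[13] Pardalos, P.M., and Vavasis, S.A., "Quadratic Programming with One Negative Eigenvalue is NP-Hard," Journal of Global Optimization 1 (1991) 15–22.

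[14] Ramirez-Pico, C., and Moreno, E., "Generalized Adaptive Partition-Based Method for Two-Stage Stochastic Programs with Fixed Recourse," arXiv:2002.09743 (2020).

[15] Rote, G., "The Convergence Rate of the Sandwich Algorithm for Approximating Convex Functions," Computing 48 (1992) 337–361.

[16] Song, Y., and Luedtke, J., "An Adaptive Partition-Based Approach for Solving Two-Stage Stochastic Programs with Fixed Recourse," SIAM Journal on Optimization 25 (2015) 1344–1367.

[17] Vavasis, S.A., "Approximation Algorithms for Indefinite Quadratic Programming," Mathematical Programming 57 (1992) 279–311.
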